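# Group Fair Federated Learning at the Noiseless Rate via Kernel Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizers such as the Kernel Hilbert-Schmidt Independence Criterion (KHSIC) promote **group fairness**, but they couple the data of all clients, so a federated method has to estimate their gradients from short messages. The convergence theorem of Arif et al. (2025) for `FedProxGrad` therefore stops at a noise floor. Known ways of removing the floor slow the rate from $1/T$ to $T^{-1/2}$ or $T^{-2/3}$. We propose `FedProxTrack`, which attains the rate $O(1/T)$ on the non-convex KHSIC-regularized objective **with no floor and with messages of fixed size**. The constants have no explicit dependence on the sample size, the dimensions, or the spectral decay of the kernels.

The method follows the kernel cross-covariance operator with randomized Kaczmarz steps, and we bound its total gradient error by the sum of the squared model updates. It needs no dissimilarity assumption, tolerates any local inexactness $\gamma<1$, and uses one communication round per iteration. A lower bound shows that no zero-respecting method has a better rate, even with exact fairness gradients.

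## 1 Introduction

A model is fair in the sense of statistical parity when its predictions are independent of sensitive attributes such as race or sex. A natural way to encourage this is to penalize a kernel measure of dependence during training. In federated learning (FL) this penalty is hard to optimize: it is a sum over *pairs* of individuals, and most pairs are split between two clients. No party can compute its gradient alone, and sharing all $n$ predictions in every round is expensive and intrusive.

Arif et al. (2025) address this problem with `KFFL`, which estimates the gradient of the KHSIC with random feature maps (Rahimi & Recht, 2007) and passes it to a federated proximal gradient method, `FedProxGrad`. Their main theorem bounds the average squared gradient norm after $T$ iterations by $O(1/T)+4\sigma^2$, where $\sigma^2$ is the variance of the estimate. The theorem also requires the clients to be boundedly dissimilar. They list the floor, the dissimilarity assumption, and the analysis of stale fairness gradients as future work.

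The floor can be traded for a slower rate. Small step sizes give $O(T^{-1/2})$ (Arif, 2025), and variance reduction gives $O(T^{-2/3})$ when the estimator is mean-square smooth (Fang et al., 2018). Both exponents are optimal for black-box stochastic gradients (Arjevani et al., 2023). Table 1 summarizes these results, and Appendix A.1 discusses further related work.

Table 1: Bounds on the expected squared stationarity measure after $T$ iterations. Rychener et al. also allow minibatch gradients and client sampling, and Dai et al. allow client sampling.

| Method | Rate | Access to the regularizer per iteration |
|---|---|---|
| `FedProxGrad` (Arif et al., 2025) | $O(1/T)+4\sigma^2$ | Fixed number of random features |
| `DS FedProxGrad` (Arif, 2025) | $O(T^{-1/2})$ | One unbiased gradient |
| Function tracking (Rychener et al., 2025) | $O(T^{-1/2})$ | Fixed number of sampled predictions |
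| Variance reduction (Fang et al., 2018) | $O(T^{-2/3})$ | $O(1)$ unbiased gradients on average |
| `REC-FedDyn` (Dai et al., 2026) | $O(1/T)$ | Exact proximal map, which for the KHSIC needs all the data |
| `FedProxTrack` (this work) | $O(1/T)$ | Two probes of fixed size |

We get past the black-box barrier by using the structure of the KHSIC. It is the squared norm of an operator, and the clients can measure that operator *exactly* along a chosen direction by adding up a few local sums. We call such a measurement a probe. Two suitably chosen probes per iteration are enough to optimize as fast as with exact gradients, up to constants.

The paper makes the following contributions:

- We prove that `FedProxTrack` converges at rate $O(1/T)$ with a constant step size, no floor, no dissimilarity assumption, and delayed gradients (Theorem 1). The theorem also admits a black-box term, so it covers every problem in Theorem 1 of Arif et al. (2025).

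- We prove a tracking inequality for randomized Kaczmarz steps with a moving target in a Hilbert space (Theorem 2). It involves no spectral gap and no dimension. This is the main new ingredient.

- We construct probes for the KHSIC with vector-valued predictions and arbitrary sensitive attributes (Lemma 1). For bounded scalar predictions and categorical attributes we construct data-independent probes, so that clients reveal only aggregate statistics, as in `KFFL` (Lemma 2).

- We implement the method with one round per iteration, where `KFFL` uses three (Section 5), and give a matching lower bound on a KHSIC instance (Theorem 3).

## 2 Preliminaries

The training data $\{\mathbf x_a,\mathbf s_a,y_a\}_{a=1}^n$, with $n\ge2$, are partitioned among $m$ clients, and client $i$ holds the indices $\mathcal I_i$. The sensitive attribute $\mathbf s_a$ lies in a set $\mathcal S\subseteq\mathbb R^{d_s}$. A model $\boldsymbol\omega\in\mathbb R^p$ makes predictions $\hat y_a(\boldsymbol\omega)=f(\mathbf x_a;\boldsymbol\omega)\in\mathbb R^q$. We write $P_U$ for the orthogonal projection onto a subspace $U$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

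### 2.1 The KHSIC as a Squared Norm

Let $\kappa_{\mathcal F}$ and $\kappa_{\mathcal G}$ be kernels on $\mathbb R^q$ and $\mathcal S$, with reproducing kernel Hilbert spaces $\mathcal F$ and $\mathcal G$. Their feature maps are $\phi(y)=\kappa_{\mathcal F}(y,\cdot)$ and $\chi(\mathbf s)=\kappa_{\mathcal G}(\mathbf s,\cdot)$. For a fairness weight $\lambda>0$, put $\lambda_n=\lambda n^2/(n-1)^2\le4\lambda$ and $\bar\chi=\frac1n\sum_a\chi(\mathbf s_a)$. The scaled empirical cross-covariance operator is

$$\mathcal C(\boldsymbol\omega)=\frac{\sqrt{\lambda_n}}{n}\sum_{a=1}^n\phi(\hat y_a(\boldsymbol\omega))\otimes(\chi(\mathbf s_a)-\bar\chi)\ \in\ \mathcal H=\mathcal F\otimes\mathcal G. \tag{1}$$

Let $\mathbf K_{\hat{\mathbf y}}$ and $\mathbf K_{\mathbf s}$ be the two kernel matrices and $\mathbf H=\mathbf I-\frac1n\mathbf 1\mathbf 1^\top$. Expanding the square gives

$$\|\mathcal C(\boldsymbol\omega)\|^2=\frac{\lambda}{(n-1)^2}\operatorname{Tr}(\mathbf K_{\mathbf s}\mathbf H\mathbf K_{\hat{\mathbf y}}\mathbf H),$$

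which is $\lambda$ times the empirical KHSIC of Gretton et al. (2005).

### 2.2 The Fair Learning Objective

With $\ell^i$ the loss of client $i$, the fair learning problem is to minimize

$$F(\boldsymbol\omega)=\ell(\boldsymbol\omega)+\|\mathcal C(\boldsymbol\omega)\|^2,\qquad \ell=\frac1m\sum_{i=1}^m\ell^i. \tag{2}$$

Results specific to the KHSIC use the following regularity conditions.

**Assumption 1.** We have $\kappa_{\mathcal G}(\mathbf s,\mathbf s)\le1$ on $\mathcal S$. The map $\phi$ is continuously differentiable, and its derivative has operator norm at most $c_1$. Each $\hat y_a$ is differentiable and $M_a$-Lipschitz, with $\frac1n\sum_aM_a^2\le M^2$.

For a shift-invariant kernel $\kappa_{\mathcal F}(y,y')=\mathbb E\cos\langle\xi,y-y'\rangle$, the condition on $\phi$ holds with $c_1^2=\|\mathbb E\,\xi\xi^\top\|$ whenever $\mathbb E\|\xi\|^2<\infty$. To see this, represent $\phi(y)$ as $e^{\mathrm i\langle\xi,y\rangle}$ in $L^2$ and use dominated convergence. This is the same moment condition that gives the derivative of a random Fourier feature a finite variance. A Gaussian kernel of bandwidth $\varsigma$ has $c_1=1/\varsigma$ in every dimension.

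## 3 Federated Composite Optimization without a Noise Floor

We consider the more general composite problem

$$F=\ell+\psi,\qquad \psi(\boldsymbol\omega)=\|\mathcal C(\boldsymbol\omega)\|^2+\psi_0(\boldsymbol\omega). \tag{3}$$

Here $\mathcal C$ is any differentiable map from $\mathbb R^p$ into a Hilbert space $\mathcal H$. Its Jacobian is $J(\boldsymbol\omega)$, so the gradient of $\|\mathcal C\|^2$ is $2J^*\mathcal C$. The term $\psi_0$ is a black box with a stochastic gradient oracle. The fair learning objective (2) is the case $\psi_0=0$.

We first recall the result to be improved. In `FedProxGrad`, client $i$ approximately minimizes $\ell^i(\boldsymbol\omega)+\frac1{2\alpha}\|\boldsymbol\omega-\boldsymbol\omega_t+\alpha\mathbf g_t\|^2$, and the server averages the solutions. The vector $\mathbf g_t$ is an unbiased estimate of $\nabla\psi(\boldsymbol\omega_t)$ with variance at most $\sigma^2$. Theorem 1 of Arif et al. (2025) assumes smoothness, weak convexity of the $\ell^i$, and the dissimilarity condition

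$$\frac1m\sum_{i=1}^m\|\nabla\ell^i(\boldsymbol\omega)+\nabla\psi(\boldsymbol\omega)\|^2\le B^2\|\nabla F(\boldsymbol\omega)\|^2. \tag{4}$$

It requires local inexactness $\gamma\le\frac1{8(B+1)}$ and a step size $\alpha=O(1/(LB^2))$, and it bounds the average squared gradient norm by $O\big(\frac{F(\boldsymbol\omega_0)-F^\star}{\alpha T}\big)+4\sigma^2$.

Our method accesses $\mathcal C$ through its projections onto small random subspaces.

**Definition 1** ($\Gamma$-covering probes). A *probe scheme* assigns, measurably, to each pair of models $(\boldsymbol\omega,\boldsymbol\omega')$ a distribution over finite-dimensional subspaces $U\subseteq\mathcal H$. For $\Gamma>0$, it is *$\Gamma$-covering* if for every pair of models and every $e\in\mathcal H$,

$$\|J(\boldsymbol\omega')^*e\|^2\le\Gamma\,\mathbb E\|P_Ue\|^2, \tag{5}$$

$$\langle e,\mathcal C(\boldsymbol\omega')-\mathcal C(\boldsymbol\omega)\rangle^2\le\Gamma\,\|\boldsymbol\omega'-\boldsymbol\omega\|^2\,\mathbb E\|P_Ue\|^2. \tag{6}$$

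Condition (5) says that the probes detect errors that affect the gradient. Condition (6) says that they detect errors aligned with the motion of $\mathcal C$. Neither asks for a bound on $\|e\|$ in terms of $\mathbb E\|P_Ue\|^2$, which would be impossible for probes of bounded rank in infinite dimension. Section 4 shows that Assumption 1 always provides such a scheme for the KHSIC.

---

**Algorithm 1** Federated Proximal Method with Tracking (`FedProxTrack`)

**Input:** $\boldsymbol\omega_0$, step size $\alpha$, integers $b\ge1$ and $\tau\ge0$, weight $\beta\in(0,1]$. Set $\boldsymbol\omega_{-1}=\boldsymbol\omega_0$ and $h_{-1}=0\in\mathcal H$.

For $t=0,1,\dots$:

1. Compute $h_t$ and $\mathbf g_t^{\mathcal C}$ by Algorithm 2.
2. Set $\mathbf g_t^0=(1-\beta)\mathbf g^0_{t-1}+\beta\hat{\mathbf g}_t$, where $\hat{\mathbf g}_t$ is a fresh stochastic gradient of $\psi_0$ at $\boldsymbol\omega_t$. At $t=0$, use the average of $\lceil1/\beta\rceil$ fresh stochastic gradients instead.
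3. Set $\mathbf g_t=\mathbf g_t^{\mathcal C}+\mathbf g_t^0$ and $\mathbf v_t=\nabla\ell(\boldsymbol\omega_t)+\mathbf g_t$.
4. If $t<\tau$, set $\boldsymbol\omega_{t+1}=\boldsymbol\omega_t$. Otherwise client $i$ computes an approximate minimizer $\boldsymbol\omega^i_{t+1}$ of
$$\ell^i_t(\boldsymbol\omega)=\ell^i(\boldsymbol\omega)+\frac1{2\alpha}\big\|\boldsymbol\omega-\boldsymbol\omega_t+\alpha\big(\mathbf v_{t-\tau}-\nabla\ell^i(\boldsymbol\omega_t)\big)\big\|^2,$$
and the server sets $\boldsymbol\omega_{t+1}=\frac1m\sum_i\boldsymbol\omega^i_{t+1}$.

---

**Algorithm 2** Kernel tracking at iteration $t$

1. Given the past, draw $U_1,\dots,U_{2b}$ independently from the probe scheme at $(\boldsymbol\omega_{t-1},\boldsymbol\omega_t)$.
2. For $0\le j\le2b$, let $\mathcal C_{t,j}=\mathcal C(\boldsymbol\omega_{t-1})+\min\{j/b,1\}\,\big(\mathcal C(\boldsymbol\omega_t)-\mathcal C(\boldsymbol\omega_{t-1})\big)$.
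3. Set $h_{t,0}=h_{t-1}$ and $h_{t,j}=h_{t,j-1}+P_{U_j}(\mathcal C_{t,j}-h_{t,j-1})$ for $j=1,\dots,2b$.
4. Return $h_t=h_{t,2b}$ and $\mathbf g_t^{\mathcal C}=2J(\boldsymbol\omega_t)^*\bar h_t$, where $\bar h_t=\frac1b\sum_{j=b}^{2b-1}h_{t,j}$.

---

The subtraction of $\nabla\ell^i(\boldsymbol\omega_t)$ in the local problem is the drift correction of DANE and SCAFFOLD (Shamir et al., 2014; Karimireddy et al., 2020). Local accuracy is measured as in Arif et al. (2025), who adapt a definition of Li et al. (2020).

**Definition 2** ($\gamma$-suboptimality). The local solutions are $\gamma$-suboptimal if $\|\nabla\ell^i_t(\boldsymbol\omega^i_{t+1})\|\le\gamma\|\nabla\ell^i_t(\boldsymbol\omega_t)\|$ for all $i$ and $t$.

**Theorem 1.** *Let $\ell^i$, $\psi_0$ and $F$ be $L$-smooth, and let $F\ge F^\star$. Suppose that the probes are $\Gamma$-covering, that the stochastic gradients of $\psi_0$ are conditionally unbiased with variance at most $\sigma_0^2$, and that the local solutions are $\gamma$-suboptimal for some $\gamma\in[0,1)$. Put $\Delta=F(\boldsymbol\omega_0)-F^\star+2\|\mathcal C(\boldsymbol\omega_0)\|^2$. If*

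$$\alpha\le\min\left\{\frac{1-\gamma}{4L},\ \frac1{8\Gamma/b+4(\tau+1/\beta)L}\right\},$$

*then for every $T\ge1$ the iterates of `FedProxTrack` satisfy*

$$\frac1T\sum_{t=\tau}^{\tau+T-1}\mathbb E\|\nabla F(\boldsymbol\omega_t)\|^2\le\frac{8}{1-\gamma}\left(\frac{\Delta}{\alpha T}+4\beta\sigma_0^2\right). \tag{7}$$

*In particular, when $\psi=\|\mathcal C\|^2$, as in the fair learning objective, we may take $\beta=1$ and $\sigma_0=0$. Then*

$$\frac1T\sum_{t=\tau}^{\tau+T-1}\mathbb E\|\nabla F(\boldsymbol\omega_t)\|^2\le\frac{8\Delta}{(1-\gamma)\,\alpha T}, \tag{8}$$

*and $\nabla F(\boldsymbol\omega_t)\to0$ almost surely.*

The proof is in Appendix A.2. The randomness of the kernel estimate contributes no variance term to (8), and the number of probes affects only the admissible step size. For the KHSIC, the extra term in $\Delta$ vanishes if the initial model makes constant predictions.

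When a black-box term is present, take $\beta=\min\{1,\max\{1/T,\sqrt{L\Delta/(\sigma_0^2T)}\}\}$ and the largest admissible $\alpha$. For fixed $\gamma$ and $\tau$, the bound (7) becomes

$$O\left(\frac{(L+\Gamma/b)\Delta+\sigma_0^2}{T}+\sigma_0\sqrt{\frac{L\Delta}{T}}\right),$$

using $O(T)$ oracle calls. With $\mathcal C=0$, this applies to every problem covered by Arif et al. (2025), without (4) and without a floor. That special case follows from standard momentum arguments (see Cheng et al., 2024). Its $T^{-1/2}$ term is unavoidable already for $\ell^i=0$ (Arjevani et al., 2023), so some structure in the regularizer is necessary for (8).

The removal of the floor in (8) is due to the estimator alone, as the next result shows.

**Corollary 1.** *Let $\psi=\|\mathcal C\|^2$ with $\Gamma$-covering probes, let $\ell^i$ and $F\ge F^\star$ be $L$-smooth, and assume (4). Run the original `FedProxGrad` with $\mathbf g_t=\mathbf g_t^{\mathcal C}$ from Algorithm 2, with $\gamma\le\frac1{8(B+1)}$ and $\alpha\le\min\{\frac1{120L(B+1)},\frac b{4\Gamma}\}$. Then*

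$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol\omega_t)\|^2\le\frac{4\Delta}{\alpha T}.$$

## 4 Communication-Efficient Tracking of the Kernel Regularizer

An estimator that is redrawn at every iteration with a fixed variance has a total squared error of order $T$. The error of Algorithm 2 depends instead on how far the model moves.

**Theorem 2.** *Run Algorithm 2 with $\Gamma$-covering probes on any adaptively chosen sequence of square-integrable models, starting from $h_{-1}=0$ and a deterministic $\boldsymbol\omega_{-1}=\boldsymbol\omega_0$. With $\Lambda=\Gamma/b$,*

$$\sum_{t=0}^{T-1}\mathbb E\big\|\mathbf g_t^{\mathcal C}-2J(\boldsymbol\omega_t)^*\mathcal C(\boldsymbol\omega_t)\big\|^2\le4\Lambda\|\mathcal C(\boldsymbol\omega_0)\|^2+4\Lambda^2\sum_{t=1}^{T-1}\mathbb E\|\boldsymbol\omega_t-\boldsymbol\omega_{t-1}\|^2.$$

The proof does not show that $h_t$ approaches $\mathcal C(\boldsymbol\omega_t)$. It uses $\|\mathcal C(\boldsymbol\omega_t)-h_t\|^2$ only as a potential. A model update can raise this potential by an amount that is first order in the step length. By (6), this happens only when the error is visible to the probes, and then the next projection lowers the potential. The net increase is second order, which is small enough for the decrease in $F$ to pay for it.

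We now give two probe schemes for the operator (1).

**Lemma 1** (Landmark probes). *Let Assumption 1 hold. Draw $a$ and $a'$ independently and uniformly from $\{1,\dots,n\}$. Put $y=\hat y_a(\boldsymbol\omega)$, $y'=\hat y_a(\boldsymbol\omega')$ and $w=\chi(\mathbf s_a)-\chi(\mathbf s_{a'})$. Then*

$$U=\operatorname{span}\{\phi(y')-\phi(y),\ \partial_1\phi(y'),\dots,\partial_q\phi(y')\}\otimes w$$

*is $\Gamma$-covering with $\Gamma=4\lambda_nc_1^2M^2$.*

A landmark probe discloses sampled predictions and attributes, as does the method of Rychener et al. (2025). Enlarging $U$ preserves (5) and (6), so for finite $\mathcal S$ one can replace $w$ by the whole space $\mathcal G$ and send no individual attribute. The second scheme sends no individual record at all. It applies, for example, to a Gaussian kernel on predicted probabilities.

**Lemma 2** (Public probes). *Let Assumption 1 hold with $q=1$ and $|\mathcal S|=K$. Suppose that all predictions lie in a bounded interval $I$ of length $|I|>0$, and that $\phi$ is twice continuously differentiable with $\|\phi''\|\le c_2$. Draw $z$ uniformly from $I$. Then*

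$$U=\operatorname{span}\{\phi'(z),\phi''(z)\}\otimes\mathcal G$$

*is $\Gamma$-covering with $\Gamma=\lambda_n(c_1+|I|c_2)^2M^2$.*

In both schemes $U$ is spanned by $k$ tensors of the form $u\otimes w$, with $k=q+1$ and $k=2K$ respectively. Everything the algorithm needs about such a tensor splits across clients.

**Lemma 3.** *Let Assumption 1 hold, let $u\in\mathcal F$ and $w\in\mathcal G$, and put $\bar w=\frac1n\sum_aw(\mathbf s_a)$. Then*

$$\langle u\otimes w,\mathcal C(\boldsymbol\omega)\rangle=\frac{\sqrt{\lambda_n}}n\sum_{i=1}^m\sum_{a\in\mathcal I_i}\big(w(\mathbf s_a)-\bar w\big)\,u(\hat y_a(\boldsymbol\omega)), \tag{9}$$

$$J(\boldsymbol\omega)^*(u\otimes w)=\frac{\sqrt{\lambda_n}}n\sum_{i=1}^m\sum_{a\in\mathcal I_i}\big(w(\mathbf s_a)-\bar w\big)\,\nabla_{\boldsymbol\omega}u(\hat y_a(\boldsymbol\omega)). \tag{10}$$

The proofs of these results and of Corollary 1 are in Appendices A.3 to A.5.

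The construction also handles equalized odds, which is promoted by adding one KHSIC term for each label class. By the Cauchy–Schwarz inequality, a direct sum of covering schemes is covering, and the constants add.

## 5 `FedProxTrack` with One Round per Iteration

A round is one broadcast followed by one upload. For problem (2), the work that begins at $\boldsymbol\omega_t$ has four stages.

**PROBE** (round $t$). The server broadcasts $\boldsymbol\omega_t$ and the sampled indices. Their owners upload $y$, $y'$, $\mathbf s_a$ and $\mathbf s_{a'}$. Public probes need no upload.

**MEASURE** (round $t+1$). The server broadcasts the probes. For each of the $2bk$ tensors $u\otimes w$, every client uploads five local sums: that of $w(\mathbf s_a)$, and those of $u(\hat y_a)$ and $u(\hat y_a)w(\mathbf s_a)$ at both $\boldsymbol\omega_{t-1}$ and $\boldsymbol\omega_t$. By (9), the server now knows the inner product of each tensor with each $\mathcal C_{t,j}$. It stores $h_{t-1}$ as a combination of earlier tensors, and inner products between tensors are given by the kernels and their derivatives. It can therefore compute each projection in Algorithm 2 from a $k\times k$ Gram matrix.

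**GRADIENT** (round $t+2$). The server broadcasts the coefficient and the mean $\bar w$ of each new tensor, so every client knows $\bar h_t$. Using (10), each client uploads its share of $\mathbf v_t$.

**UPDATE** (round $t+3$). The server broadcasts $\mathbf v_t$, and the clients upload the local solutions $\boldsymbol\omega^i_{t+4}$.

Each round carries these four stages for four consecutive values of $t$. The result is exactly Algorithm 1 with $\tau=3$. Taking $b=\beta=1$ and $\alpha=1/(16L+8\Gamma)$ in Theorem 1, with $\Gamma$ from Lemma 1, gives the following guarantee.

**Corollary 2.** *Consider problem (2) under Assumption 1, with $\ell^i$ and $F\ge F^\star$ being $L$-smooth and $\gamma\le1/2$. With two landmark probes per round, $T+3$ rounds produce iterates satisfying*

$$\frac1T\sum_{t=3}^{T+2}\mathbb E\|\nabla F(\boldsymbol\omega_t)\|^2\le\frac{256\,(L+2\lambda_nc_1^2M^2)\,\Delta}{T}.$$

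Table 2: Communication per iteration. Message sizes count real numbers per client in each direction, and $D$ is the number of random features.

| Method | Rounds | Message size | Guarantee |
|---|---|---|---|
| `KFFL` | 3 | $2p+O(D^2)$ | $O(1/T)+4\sigma^2$, under (4) |
| `KFFL-TD` (Arif et al., 2025) | 2 | $2p+O(D^2)$ | None given |
| `FedProxTrack`, landmark probes | 1 | $2p+O(q+d_s)$ | $O(1/T)$ |
| `FedProxTrack`, public probes | 1 | $2p+O(K)$ | $O(1/T)$ |

The representation of $h_t$ gains $2bk$ terms per iteration. Occasional restarts limit this growth.

**Lemma 4.** *In the setting of Lemma 1, suppose $\kappa_{\mathcal F}(y,y)\le1$ and let $N=\lceil\sqrt T\rceil$. Whenever $t$ is a positive multiple of $N$, replace $h_{t-1}$ by the average of $N$ independent copies of*

$$\sqrt{\lambda_n}\,\phi(\hat y_a(\boldsymbol\omega_{t-1}))\otimes(\chi(\mathbf s_a)-\chi(\mathbf s_{a'})).$$

*Then $h_t$ has $O(bk\sqrt T)$ terms, and the bounds of Theorems 1 and 2 hold at horizon $T$ with $\|\mathcal C(\boldsymbol\omega_0)\|^2$ replaced by $\|\mathcal C(\boldsymbol\omega_0)\|^2+2\lambda_n$.*

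The restarts cost at most one additional landmark per iteration on average. The proof is in Appendix A.5.

## 6 Optimality of the Rate

We use the standard class of *zero-respecting* federated algorithms (Carmon et al., 2020; Patel et al., 2022). Such an algorithm starts at $\boldsymbol\omega_0=0$ with no known coordinates. During a round, a client may evaluate its own loss and predictions, with their gradients, at any number of points supported on the coordinates it knows. It learns every coordinate in which one of these gradients is nonzero. All information is shared at the end of the round, and the output must be supported on known coordinates.

Messages are unlimited in this model, so exact fairness gradients are available. The class contains `KFFL` and `FedProxTrack` when the local solver is gradient descent.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $L,\Delta_0>0$ and $T\ge1$, there is an instance of (2) with two clients, a Gaussian prediction kernel and $\ell^i=0$, which satisfies Assumption 1 and has $L$-smooth $F$, $\Delta\le\Delta_0$, and $\Gamma\le L$ in Lemma 1. On this instance, the output $\boldsymbol\omega$ of every zero-respecting algorithm after $T$ rounds satisfies*

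$$\|\nabla F(\boldsymbol\omega)\|^2\ge\frac{cL\Delta_0}{T}.$$

On this class of instances, Corollary 2 gives $O(L\Delta_0/T)$. Two probes per round are thus as good as unlimited messages, up to an absolute constant. The proof, in Appendix A.6, places a known hard function inside the fairness regularizer.

## 7 Conclusions

The noise floor in kernel-regularized fair federated learning is not a necessary price of short messages. Keeping a shared approximation of the cross-covariance operator, and correcting it along two random subspaces per iteration, recovers the $O(1/T)$ rate of exact gradient methods. The same analysis handles arbitrary client heterogeneity, coarse local solves and stale gradients.

**Limitations and Future Work**

The $1/T$ rate requires replacing the random feature estimator, and we do not claim it for `KFFL` as published. We assume full participation and exact local sums and gradients, and we count real numbers rather than bits. Local memory and computation per round grow with the horizon, as $\sqrt T$ under Lemma 4. Landmark probes reveal information about sampled individuals, and neither scheme comes with a formal privacy guarantee. Theorem 3 is restricted to zero-respecting methods and does not show that the term $\Gamma/b$ is optimal when it exceeds $L$. We report no experiments.

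## A Appendix

### A.1 Related Works

The closest works on kernel fairness penalties in FL are Arif et al. (2025), Arif (2025) and Rychener et al. (2025). The last of these broadcasts sampled predictions and rebuilds a Monte Carlo estimate from them in each round. We use samples only to choose directions, measure those directions exactly, and keep the measurements across rounds. Gopalan et al. (2025) also have one party compute exact averages at another party's samples, in order to estimate a single expectation. Quadrature features (Dao et al., 2017) are another way to reduce kernel approximation error, but their number grows with the target accuracy and the dimension.

Convergence without a dissimilarity bound is known in other settings. Yuan & Li (2022) obtain it for FedProx at a slower rate. Huang et al. (2026) and Dai et al. (2026) obtain it for composite problems with a weakly convex regularizer whose proximal map can be evaluated.

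The projection in Algorithm 2 is the randomized Kaczmarz, or sketch-and-project, step (Strohmer & Vershynin, 2009; Gower & Richtárik, 2015). Running such a tracker inside a gradient method, and paying for its error with the decrease in the objective, are ideas from SEGA and EF21 (Hanzely et al., 2018; Richtárik et al., 2021). Those analyses need the whole error to contract. A random projection of rank $k$ in dimension $d$ can guarantee to remove at most a fraction $k/d$ of the squared error, so they give no dimension-free bound here. Tracking bounds from online learning (Herbster & Warmuth, 2001; Kivinen et al., 2004) are dimension-free, but involve the unsquared path length. Condition (6) is what gives Theorem 2 both squared increments and independence of the dimension.

### A.2 Proof of Theorem 1

Write $\boldsymbol\delta_t=\boldsymbol\omega_{t+1}-\boldsymbol\omega_t$, so that $\boldsymbol\delta_t=0$ for $t<\tau$. Put $\Lambda=\Gamma/b$ and $\boldsymbol\varepsilon_t=\mathbf g_t-\nabla\psi(\boldsymbol\omega_t)$. With all three sums over $\tau\le t<\tau+T$, define

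$$Q^2=\sum_t\mathbb E\|\boldsymbol\delta_t\|^2,\qquad V^2=\sum_t\mathbb E\|\mathbf v_{t-\tau}\|^2,\qquad R^2=\sum_t\mathbb E\|\mathbf v_{t-\tau}-\nabla F(\boldsymbol\omega_t)\|^2.$$

The argument has three parts:

- The local solves produce a step along $-\mathbf v_{t-\tau}$, up to a relative error less than one.
- Theorem 2, proved independently in Appendix A.3, bounds $R$ in terms of $Q$.
- The decrease in $F$ controls $V$ and $Q$, and absorbs the part of $R$ that depends on $Q$.

*Proof.* **Local steps.** Fix $t\ge\tau$. Put $\mathbf v=\mathbf v_{t-\tau}$ and $\mathbf r^i=\mathbf v+(\boldsymbol\omega^i_{t+1}-\boldsymbol\omega_t)/\alpha$. Then

$$\nabla\ell^i_t(\boldsymbol\omega_t)=\mathbf v,\qquad\nabla\ell^i_t(\boldsymbol\omega^i_{t+1})=\mathbf r^i+\nabla\ell^i(\boldsymbol\omega^i_{t+1})-\nabla\ell^i(\boldsymbol\omega_t).$$

Smoothness and $\gamma$-suboptimality give $\|\mathbf r^i\|\le\gamma\|\mathbf v\|+\alpha L(\|\mathbf v\|+\|\mathbf r^i\|)$. Hence

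$$\|\mathbf r^i\|\le\theta\|\mathbf v\|,\qquad\theta=\frac{\gamma+\alpha L}{1-\alpha L}. \tag{11}$$

Since $\alpha L\le(1-\gamma)/4$, we have $1-\theta^2\ge1-\theta\ge(1-\gamma)/2$. Averaging (11) over the clients gives $\|\mathbf v+\boldsymbol\delta_t/\alpha\|\le\theta\|\mathbf v\|$. Squaring and multiplying by $\alpha/2$ yields

$$\langle\mathbf v_{t-\tau},\boldsymbol\delta_t\rangle\le-\frac{\alpha(1-\gamma)}4\|\mathbf v_{t-\tau}\|^2-\frac1{2\alpha}\|\boldsymbol\delta_t\|^2. \tag{12}$$

In particular $\|\boldsymbol\delta_t\|\le2\alpha\|\mathbf v_{t-\tau}\|$. Condition (5) gives $\|J\|\le\sqrt\Gamma$, so $\mathcal C$ is Lipschitz, as are $\nabla\ell$ and $\nabla\psi_0$. By induction on $t$, all quantities in the algorithm are square-integrable, so $Q$, $V$ and $R$ are finite.

**Estimation error.** Let $\boldsymbol\xi_t=\hat{\mathbf g}_t-\nabla\psi_0(\boldsymbol\omega_t)$. We split $\mathbf g_t^0-\nabla\psi_0(\boldsymbol\omega_t)=\mathbf z_t+\mathbf z_t'$, where $\mathbf z_0'=0$ and, for $t\ge1$,

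$$\mathbf z_t=(1-\beta)\mathbf z_{t-1}+\beta\boldsymbol\xi_t,\qquad\mathbf z'_t=(1-\beta)\big(\mathbf z'_{t-1}+\nabla\psi_0(\boldsymbol\omega_{t-1})-\nabla\psi_0(\boldsymbol\omega_t)\big).$$

The initial batch gives $\mathbb E\|\mathbf z_0\|^2\le\beta\sigma_0^2$. Conditional unbiasedness gives $\mathbb E\|\mathbf z_t\|^2\le(1-\beta)^2\mathbb E\|\mathbf z_{t-1}\|^2+\beta^2\sigma_0^2$. By induction, $\mathbb E\|\mathbf z_t\|^2\le\beta\sigma_0^2$ for all $t$. Unrolling the second recursion gives $\|\mathbf z'_t\|\le L\sum_{j=1}^t(1-\beta)^j\|\boldsymbol\delta_{t-j}\|$, and these weights sum to at most $1/\beta-1$.

We combine these bounds with Theorem 2, using Minkowski's inequality over time and probability:

$$\Big(\sum_{t=0}^{T-1}\mathbb E\|\boldsymbol\varepsilon_t\|^2\Big)^{1/2}\le A+\big(2\Lambda+(1/\beta-1)L\big)Q,\qquad A=2\sqrt\Lambda\,\|\mathcal C(\boldsymbol\omega_0)\|+\sigma_0\sqrt{\beta T}.$$

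Smoothness of $F$ gives $\|\mathbf v_{t-\tau}-\nabla F(\boldsymbol\omega_t)\|\le\|\boldsymbol\varepsilon_{t-\tau}\|+L\sum_{j=1}^\tau\|\boldsymbol\delta_{t-j}\|$. Minkowski's inequality and the step size condition then imply

$$R\le A+\big(2\Lambda+(\tau+1/\beta-1)L\big)Q\le A+\Big(\frac1{4\alpha}-L\Big)Q. \tag{13}$$

**Objective decrease.** By smoothness,

$$F(\boldsymbol\omega_{t+1})\le F(\boldsymbol\omega_t)+\langle\mathbf v_{t-\tau},\boldsymbol\delta_t\rangle+\langle\nabla F(\boldsymbol\omega_t)-\mathbf v_{t-\tau},\boldsymbol\delta_t\rangle+\frac L2\|\boldsymbol\delta_t\|^2.$$

Insert (12), take expectations, and sum over $\tau\le t<\tau+T$, recalling that $\boldsymbol\omega_\tau=\boldsymbol\omega_0$. The Cauchy–Schwarz inequality and (13) give

$$\frac{\alpha(1-\gamma)}4V^2+\frac{Q^2}{2\alpha}\le F(\boldsymbol\omega_0)-F^\star+RQ+\frac L2Q^2\le F(\boldsymbol\omega_0)-F^\star+AQ+\frac{Q^2}{4\alpha}.$$

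Since $AQ\le2\alpha A^2+Q^2/(8\alpha)$, it follows that

$$\frac{\alpha(1-\gamma)}4V^2+\frac{Q^2}{8\alpha}\le W,\qquad W:=F(\boldsymbol\omega_0)-F^\star+2\alpha A^2. \tag{14}$$

**Convergence rate.** Put $S^2=W/(2\alpha(1-\gamma))$, so that $A\le S$. By (14) and the Cauchy–Schwarz inequality,

$$\Big(V+\frac Q{4\alpha}\Big)^2\le\Big(\frac4{\alpha(1-\gamma)}+\frac1{2\alpha}\Big)W\le9S^2.$$

Together with (13), this gives

$$\sum_{t=\tau}^{\tau+T-1}\mathbb E\|\nabla F(\boldsymbol\omega_t)\|^2\le(V+R)^2\le16S^2=\frac{8W}{\alpha(1-\gamma)}.$$

Finally, $A^2\le8\Lambda\|\mathcal C(\boldsymbol\omega_0)\|^2+2\beta\sigma_0^2T$ and $\alpha\Lambda\le1/8$, so $W\le\Delta+4\alpha\beta\sigma_0^2T$. Dividing by $T$ proves (7) and (8). When $\sigma_0=0$, letting $T\to\infty$ shows that $\sum_t\|\nabla F(\boldsymbol\omega_t)\|^2$ has finite expectation, so its terms tend to zero almost surely. $\square$

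### A.3 Proof of Theorem 2

*Proof.* Fix $t$. Write $d=\mathcal C(\boldsymbol\omega_t)-\mathcal C(\boldsymbol\omega_{t-1})$, $\delta=\|\boldsymbol\omega_t-\boldsymbol\omega_{t-1}\|$, $J=J(\boldsymbol\omega_t)$ and $e_j=\mathcal C_{t,j}-h_{t,j}$. Let $\mathbb E_j$ denote expectation over $U_j$, conditioned on everything generated before it.

For $1\le j\le b$, put $x=e_{j-1}+d/b$. This vector is determined before $U_j$ is drawn, and $e_j=x-P_{U_j}x$. Expanding $\|x-d/b\|^2=\|e_{j-1}\|^2$ gives

$$\|x\|^2\le\|e_{j-1}\|^2+\frac2b\langle x,d\rangle.$$

Let $\rho=(\mathbb E_j\|P_{U_j}x\|^2)^{1/2}$. The Pythagorean theorem and (6), applied to $x$, give

$$\mathbb E_j\|e_j\|^2=\|x\|^2-\rho^2\le\|e_{j-1}\|^2+\frac{2\sqrt\Gamma\,\delta}{b}\rho-\rho^2\le\|e_{j-1}\|^2+\frac{\Gamma\delta^2}{b^2}. \tag{15}$$

For $b<j\le2b$ the target does not move, so $e_j=e_{j-1}-P_{U_j}e_{j-1}$. By (5),

$$\mathbb E_j\|e_j\|^2\le\|e_{j-1}\|^2-\frac1\Gamma\|J^*e_{j-1}\|^2. \tag{16}$$

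The gradient error is $\boldsymbol\varepsilon_t^{\mathcal C}:=\mathbf g_t^{\mathcal C}-2J^*\mathcal C(\boldsymbol\omega_t)=-\frac2b\sum_{j=b}^{2b-1}J^*e_j$. By convexity,

$$\sum_{j=b}^{2b-1}\|J^*e_j\|^2\ge\frac b4\|\boldsymbol\varepsilon_t^{\mathcal C}\|^2.$$

Taking expectations and adding (15) and (16) over $j$ therefore gives

$$\mathbb E\|\mathcal C(\boldsymbol\omega_t)-h_t\|^2+\frac1{4\Lambda}\mathbb E\|\boldsymbol\varepsilon_t^{\mathcal C}\|^2\le\mathbb E\|\mathcal C(\boldsymbol\omega_{t-1})-h_{t-1}\|^2+\Lambda\,\mathbb E\|\boldsymbol\omega_t-\boldsymbol\omega_{t-1}\|^2. \tag{17}$$

Sum over $0\le t<T$, use $h_{-1}=0$ and $\boldsymbol\omega_{-1}=\boldsymbol\omega_0$, and multiply by $4\Lambda$. $\square$

### A.4 Proof of Corollary 1

*Proof.* We keep the notation $\boldsymbol\delta_t$, $\boldsymbol\varepsilon_t$ and $\theta$ of Appendix A.2. In `FedProxGrad`, the gradient of the local objective at $\boldsymbol\omega_t$ is $\mathbf v^i=\nabla\ell^i(\boldsymbol\omega_t)+\mathbf g_t$. The derivation of (11) applies with $\mathbf v^i$ in place of $\mathbf v$, and the hypotheses give $\theta(B+1)\le16/119<1/7$.

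By (4), $\frac1m\sum_i\|\mathbf v^i\|\le B\|\nabla F(\boldsymbol\omega_t)\|+\|\boldsymbol\varepsilon_t\|$. The mean of the $\mathbf v^i$ is $\nabla F(\boldsymbol\omega_t)+\boldsymbol\varepsilon_t$. Hence $\mathbf r=\nabla F(\boldsymbol\omega_t)+\boldsymbol\delta_t/\alpha$ satisfies

$$\|\mathbf r\|^2\le\Big(\tfrac17\|\nabla F(\boldsymbol\omega_t)\|+\tfrac87\|\boldsymbol\varepsilon_t\|\Big)^2\le\tfrac12\|\nabla F(\boldsymbol\omega_t)\|^2+2\|\boldsymbol\varepsilon_t\|^2.$$

We have the identity $\langle\nabla F(\boldsymbol\omega_t),\boldsymbol\delta_t\rangle=\frac\alpha2\|\mathbf r\|^2-\frac\alpha2\|\nabla F(\boldsymbol\omega_t)\|^2-\frac1{2\alpha}\|\boldsymbol\delta_t\|^2$. With smoothness and $\alpha L\le1/2$, it gives

$$F(\boldsymbol\omega_{t+1})\le F(\boldsymbol\omega_t)-\frac\alpha4\|\nabla F(\boldsymbol\omega_t)\|^2+\alpha\|\boldsymbol\varepsilon_t\|^2-\frac1{4\alpha}\|\boldsymbol\delta_t\|^2.$$

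By Theorem 2 and $\alpha\Lambda\le1/4$, the expected sum of the last two terms over $t<T$ is at most $\|\mathcal C(\boldsymbol\omega_0)\|^2$. Telescoping proves the claim. $\square$

### A.5 Proofs of Lemmas 1–4

*Proof of Lemma 1.* Averaging over $a'$ performs the centering in (1), so $\mathcal C(\boldsymbol\omega)=\sqrt{\lambda_n}\,\mathbb E[\phi(\hat y_a(\boldsymbol\omega))\otimes w]$. Also $\|w\|\le2$. For any random vector $Z$ that lies in $U$,

$$\langle e,\mathbb EZ\rangle^2=\big(\mathbb E\langle P_Ue,Z\rangle\big)^2\le\mathbb E\|Z\|^2\ \mathbb E\|P_Ue\|^2.$$

For (6), take $Z=\sqrt{\lambda_n}(\phi(y')-\phi(y))\otimes w$. Its mean is $\mathcal C(\boldsymbol\omega')-\mathcal C(\boldsymbol\omega)$, and $\|Z\|\le2\sqrt{\lambda_n}c_1M_a\|\boldsymbol\omega'-\boldsymbol\omega\|$.

For (5), fix a unit vector $\mathbf u\in\mathbb R^p$ and take $Z=\sqrt{\lambda_n}\big(D\phi(y')\,D\hat y_a(\boldsymbol\omega')\,\mathbf u\big)\otimes w$, where $D$ denotes the derivative. Its mean is $J(\boldsymbol\omega')\mathbf u$, and $\|Z\|\le2\sqrt{\lambda_n}c_1M_a$. Now maximize over $\mathbf u$. $\square$

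*Proof of Lemma 2.* Fix $e\in\mathcal H$ and put $\rho=(\mathbb E\|P_Ue\|^2)^{1/2}$. Define a bounded operator $\mathcal E:\mathcal F\to\mathcal G$ by $\langle\mathcal Eu,w\rangle=\langle e,u\otimes w\rangle$, and set $r(z)=\mathcal E\phi'(z)$.

For every $w\in\mathcal G$, the tensors $\phi'(z)\otimes w$ and $\phi''(z)\otimes w$ lie in the probe $U(z)$. Hence $\|r(z)\|\le c_1\|P_{U(z)}e\|$ and $\|r'(z)\|\le c_2\|P_{U(z)}e\|$. For all $y,z\in I$ we have $\|r(y)\|\le\|r(z)\|+\int_I\|r'\|$. Averaging over $z$ gives

$$\sup_{y\in I}\|r(y)\|\le(c_1+|I|c_2)\,\rho.$$

By (1),

$$\langle e,\mathcal C(\boldsymbol\omega')-\mathcal C(\boldsymbol\omega)\rangle=\frac{\sqrt{\lambda_n}}n\sum_{a=1}^n\int_{\hat y_a(\boldsymbol\omega)}^{\hat y_a(\boldsymbol\omega')}\langle r(y),\chi(\mathbf s_a)-\bar\chi\rangle\,dy.$$

Since $\frac1n\sum_a\|\chi(\mathbf s_a)-\bar\chi\|^2\le1$, the Cauchy–Schwarz inequality bounds the absolute value of the right side by $\sqrt{\lambda_n}M\|\boldsymbol\omega'-\boldsymbol\omega\|\sup_I\|r\|$. This proves (6).

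The number $\rho$ does not depend on the models, so $\boldsymbol\omega\mapsto\langle e,\mathcal C(\boldsymbol\omega)\rangle$ is $\sqrt\Gamma\rho$-Lipschitz. Its gradient is $J^*e$, which proves (5). $\square$

*Proof of Lemma 3.* The reproducing property gives $\langle u\otimes w,\phi(y)\otimes(\chi(\mathbf s)-\bar\chi)\rangle=u(y)(w(\mathbf s)-\bar w)$. Substituting into (1) gives (9), and differentiating in $\boldsymbol\omega$ gives (10). $\square$

*Proof of Lemma 4.* Given the past, each copy has mean $\mathcal C(\boldsymbol\omega_{t-1})$ and second moment at most $\lambda_n\mathbb E\|\chi(\mathbf s_a)-\chi(\mathbf s_{a'})\|^2\le2\lambda_n$. At a restart, (17) therefore holds with the first term on its right side replaced by $2\lambda_n/N$.

There are at most $T/N\le N$ restarts before time $T$, so the telescoped bound increases by at most $2\lambda_n$. The proof of Theorem 1 uses $\|\mathcal C(\boldsymbol\omega_0)\|^2$ only through Theorem 2. Between restarts, $h_t$ has at most $N+2bkN$ terms. $\square$

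### A.6 Proof of Theorem 3

We use the chain function of Carmon et al. (2020) and split its links between two clients, following Arjevani & Shamir (2015). Let $\Psi(x)=\exp(1-(2x-1)^{-2})$ for $x>1/2$ and $\Psi(x)=0$ otherwise. Let $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-z^2/2}\,dz$. For $\mathbf x\in\mathbb R^N$, with the convention $x_0=1$, define

$$l_j(\mathbf x)=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j),\qquad j=1,\dots,N.$$

Lemmas 1 and 2 of Carmon et al. (2020) give the following facts:

- The functions $\Psi$ and $\Phi$ are smooth with bounded first and second derivatives, and $0\le\Psi<e$ and $0<\Phi<\sqrt{2\pi e}$. At most one of the two terms of $l_j$ is nonzero, so $|l_j|\le12$.
- If $|x_N|<1$, then $\|\nabla\sum_jl_j(\mathbf x)\|>1$.

*Proof.* **The instance.** Let $N=T+1$, $f_1=\sum_{j\text{ odd}}l_j$ and $f_2=\sum_{j\text{ even}}l_j$. The links within each sum involve disjoint coordinates. Hence $\|\nabla f_i\|\le C_0\sqrt N$ and $\|\nabla^2f_i\|\le C_0$ for an absolute constant $C_0$.

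Give each client one sample, with $\mathbf s_1\ne\mathbf s_2$. For a scale $\eta>0$, let the predictions be

$$\hat y_1(\boldsymbol\omega)=1+\frac{f_1(\eta\sqrt N\boldsymbol\omega)}{24N},\qquad\hat y_2(\boldsymbol\omega)=-\frac{f_2(\eta\sqrt N\boldsymbol\omega)}{24N}.$$

Their gradients have norm at most $C_0\eta$ and their Hessians have norm at most $C_0\eta^2$. The difference $u=\hat y_1-\hat y_2$ always lies in $[1/2,3/2]$.

Take $\kappa_{\mathcal F}(y,y')=e^{-(y-y')^2/2}$, $\kappa_{\mathcal G}(\mathbf s,\mathbf s')=\mathbb 1\{\mathbf s=\mathbf s'\}$, $\ell^i=0$ and $\lambda=\Delta_0/3$. Then $\mathbf K_{\mathbf s}=\mathbf I$, and

$$F=\lambda\operatorname{Tr}(\mathbf K_{\hat{\mathbf y}}\mathbf H)=\lambda\big(1-e^{-u^2/2}\big).$$

With $F^\star=0$ we have $\Delta=3F(0)\le\Delta_0$. The first two derivatives of $1-e^{-u^2/2}$ are bounded by one. So there is an absolute constant $C_1$ such that $F$ is $C_1\lambda\eta^2$-smooth and Lemma 1 holds with $\Gamma\le C_1\lambda\eta^2$. Choose $\eta^2=L/(C_1\lambda)$.

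**Progress per round.** Suppose the known coordinates lie in $\{1,\dots,k\}$ at the start of a round. The link $l_j$ vanishes in a neighborhood of any point with $x_{j-1}=0$. The client that does not own $l_{k+1}$ therefore learns no coordinate beyond $k$. The owner may learn coordinate $k+1$, but its later links $l_{k+3},l_{k+5},\dots$ still vanish near every point it can query. After $T$ rounds, coordinate $N$ of the output is therefore zero.

**Gradient size.** On $[1/2,3/2]$ we have $ue^{-u^2/2}\ge2/5$. At the output,

$$\|\nabla F(\boldsymbol\omega)\|=\lambda ue^{-u^2/2}\,\|\nabla u(\boldsymbol\omega)\|\ge\frac{2\lambda}5\cdot\frac{\eta}{24\sqrt N}.$$

Thus $\|\nabla F(\boldsymbol\omega)\|^2\ge\lambda L/(3600\,C_1N)$. Since $\lambda=\Delta_0/3$ and $N\le2T$, the theorem follows. $\square$
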